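\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\gn}{\mathrm{gn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\ty}{\tilde y}
\newcommand{\tw}{\tilde w}
\newcommand{\bp}{\mathbf p}
\newcommand{\bq}{\mathbf q}
\newcommand{\br}{\mathbf r}
\newcommand{\Net}{\mathcal N}

\title{Term Coding: A Sharp Sandwich Theorem for Ordinary Digraphs\\
and an Instance with a Doubly Logarithmic Error Term}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
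\maketitle

\begin{abstract}
Riis bounded the maximum code size $S_n(\Gamma)$ of a finite system of term equations between the values of a labelled guessing game on alphabets of sizes $\lfloor n/k\rfloor$ and $n$, where $k$ counts the variables of the collision-free normal form. He deduced that $\log_nS_n(\Gamma)=\alpha+o(1)$. For $k\ge2$ we determine the smallest possible ratio between $S_n(\Gamma)$ and the value of the game on the same alphabet, for every $n$. It tends to $1/(k^k-k)$. We also remove the labels: up to an exact power of $n$, the value of the game is that of an ordinary digraph of linear size. Finally, we construct one instance for which $\log_nS_n(\Gamma)=\alpha-\Theta((\log\log n)^{-2})$. Thus the $o(1)$ cannot in general be replaced by a negative power of $\log n$, even for classical guessing numbers of digraphs.
\end{abstract}

\section{Introduction}

\subsection{From exponents to code sizes}

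Let $\Gamma$ be a finite system of term equations, and let $S_n(\Gamma)$ be the largest number of solutions it can have when its function symbols are interpreted on $n$ letters. Riis \cite{Riis} associates with $\Gamma$ a collision-free normal form on $k$ variables and a labelled guessing game. Write $W_n(\Gamma)$ for the maximum number of winning configurations of that game. His sandwich theorem \cite[Theorem~6.2 and Corollary~6.3]{Riis} says that
\begin{equation}\label{eq:riis}
 W_{\lfloor n/k\rfloor}(\Gamma)\le S_n(\Gamma)\le W_n(\Gamma)\quad(n\ge k),
 \qquad \log_nS_n(\Gamma)=\alpha(\Gamma)+o(1),
\end{equation}
where $\alpha(\Gamma)$ is the guessing number of the game. The two bounds use different alphabets. His version with an ordinary digraph requires each variable to have at most one defining equation. The size of the $o(1)$ is the first open question of \cite{Riis}.

We address these three points. For every instance with $k\ge2$ we construct a loopless digraph $D$ and an integer $s\ge0$ such that, for all $n\ge1$,
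\begin{equation}\label{eq:main}
 W_n(D)=n^{3s}W_n(\Gamma),\qquad
 \rho_k(n)\,W_n(D)\le n^{3s}S_n(\Gamma)\le W_n(D)
\end{equation}
(Theorem~\ref{thm:sandwich}). The factor $\rho_k(n)$ tends to $1/(k^k-k)$, and for each $k$ a single instance attains it at every $n$. Up to $O(1/\log n)$, the error term in \eqref{eq:riis} is therefore that of a classical guessing number. We then construct an instance $\Gamma_*$ with integer exponent $v$ for which
\begin{equation}\label{eq:slow}
 S_n(\Gamma_*)=n^{\,v-\Theta((\log\log n)^{-2})}
\end{equation}
(Theorem~\ref{thm:slow}). In particular, $S_n(\Gamma)$ need not have order $n^{\alpha(\Gamma)}$.

\subsection{A first example: tournaments}

Consider the equations $f(x,y)=x$ and $f(y,x)=x$. For $a\ne b$, at most one of $(a,b)$ and $(b,a)$ is a solution, and $f=\min$ attains this limit. Hence $S_n=n(n+1)/2$. In the game the two occurrences of $f$ are chosen separately, so $W_n=n^2$. The lower bound in \eqref{eq:riis} is $\lfloor n/2\rfloor^2$, whereas \eqref{eq:main} gives the exact answer. For larger $k$ the worst case is governed by edge-coloured tournaments.

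\subsection{Scope}

We treat finite single-sorted systems. The graph $D$ is directed. The lower bound in \eqref{eq:main} is optimal among multiples of $W_n(\Gamma)$ by a function of $n$ and $k$. The lower bound in \eqref{eq:riis} can be larger on particular instances, and it transfers to $D$ through the identity in \eqref{eq:main}. The estimate \eqref{eq:slow} concerns one large instance. It limits any general rate of convergence, but we do not claim that every instance converges at least this fast.

\subsection{Relation to prior work and precise contribution}

The sandwich \eqref{eq:riis} is also used in \cite{Riis2}. The quantity $W_n$ is the maximum code size of a closure system, studied by Gadouleau \cite{Gad} and by Kupavskii and Terekhov \cite{KT}. The latter express its exponent through almost entropic vectors and, using Yashfe's theorem \cite{Yas}, show that no algorithm computes it exactly. Those results do not determine the error term.

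A same-alphabet constant close to $k^{-k}$ follows, for large $n$, from the averaging argument of Erd\H{o}s and Kleitman \cite{EK}. What we add is the exact constant. Its evaluation for $k\ge4$ is a theorem of Mubayi and Razborov \cite{MR}.

Removing labels resembles the passage from multicast to unicast demands. Known reductions of that kind preserve solvability \cite{DZ}, linear index coding rates \cite{MCJ}, or asymptotic network capacity \cite{WLE}. Our gadget borrows their idea of writing a message as a sum of new messages. It preserves the optimal nonlinear code size exactly, on every alphabet, whether or not the instance is solvable.

The proof of \eqref{eq:slow} uses the conditional copies of Zhang and Yeung \cite{ZY}, an entropy form of dependent random choice \cite{FS}, and the violation of Ingleton's inequality by AND and OR \cite{MS}. Recording algebraic relations through differences of free variables is familiar from Dowling geometries; see \cite{Yas}. Our three stacks are modelled on Houghton's group \cite{Hou}, and processing many letters together follows the mass-production idea of \cite{Uhl}. Slofstra \cite{Slo} proved a slow-approximation result of a similar kind for unitary representations. We know of no earlier instance for which $n^{\alpha}/S_n$ was shown to be unbounded.

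\subsection{Organisation}

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:div} finds the cost of diversification, and Section~\ref{sec:labels} removes labels. Section~\ref{sec:sandwich} combines them. Section~\ref{sec:slow} proves \eqref{eq:slow}.

\section{Term Coding instances and guessing games}\label{sec:prelim}

Throughout, $A$ is an alphabet of size $n$. Entropies and mutual informations are in base $n$, so one letter has entropy at most $1$.

By \cite[Proposition~3.2]{Riis}, every instance has a \emph{collision-free normal form} with the same $S_n$. Its equations have the shape $f(x_{i_1},\dots,x_{i_r})=x_j$ with $r\ge0$, and distinct equations have distinct left-hand sides. We write $k$ for the number of its variables.

\begin{definition}
A \emph{rule system} on a finite set $V$ is a finite list of rules $I\to j$, with $I\subseteq V$ and $j\in V$. A set $C\subseteq A^V$ is a \emph{code} if, for every rule, any two words of $C$ that agree on $I$ also agree at $j$. We write $W_n$ for the maximum size of a code.
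\end{definition}

Each normal-form equation gives the rule $\{i_1,\dots,i_r\}\to j$. The maximum code size of this rule system is $W_n(\Gamma)$, the value of both the diversified instance and its labelled game \cite[Proposition~5.10]{Riis}. A digraph $D$ gives one rule $N^-(j)\to j$ per vertex. Then $\gn(D,n)=\log_nW_n(D)$ is its classical guessing number, and $\gn(D)=\lim_n\gn(D,n)$ \cite[Theorem~5.6]{Riis}.

\section{Diversification on a fixed alphabet}\label{sec:div}

\subsection{Families that remember positions}

\begin{definition}
Let $k\ge2$. A family $\mathcal R\subseteq A^k$ of tuples with distinct entries is \emph{rigid} if, for $a,b\in\mathcal R$ and $i\ne j$, the equality $(a_i,a_j)=(b_p,b_q)$ implies $(i,j)=(p,q)$. Let $R_k(n)$ be the maximum size of a rigid family, and put
\[
 \rho_k(n):=\bigl(R_k(n)+n\bigr)/n^k .
\]
\end{definition}

Clearly $R_2(n)=\binom n2$. For $k\ge3$ one obtains a rigid family by splitting $A$ into $k$ parts, taking their product, and recursing inside each part. Let $g_k(n)$ be the largest size obtainable in this way; then $g_k(n)\sim n^k/(k^k-k)$ \cite[(1)]{MR}.

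Conversely, given a rigid family, colour each pair $\{a_i,a_j\}$ by $\{i,j\}$ and orient it according to a fixed tournament on $[k]$. Distinct members become distinct copies of a $k$-vertex tournament whose edges all have different colours. For $n\ge k\ge4$, an edge-coloured tournament on $n$ vertices has at most $g_k(n)$ such copies \cite[Theorem~2.1]{MR}, so $R_k(n)=g_k(n)$. For $k=3$, use the cyclic orientation and the classical bound $(n^3-n)/24$ on the number of cyclic triangles. Hence
\begin{equation}\label{eq:rho}
 \lim_{n\to\infty}\rho_k(n)=\frac1{k^k-k}\qquad(k\ge2).
\end{equation}

\begin{lemma}\label{lem:degree}
Let $P$ be the largest product of $k-1$ nonnegative integers with sum at most $n-1$. Then $kR_k(n)\le nP$.
\end{lemma}

\begin{proof}
Fix a letter $a$. Let $d_{ij}$ count the letters that occur in position $j$ of a member having $a$ in position $i$, where $j\ne i$. Rigidity gives $\sum d_{ij}\le n-1$. At most $\sum_i\prod_{j\ne i}d_{ij}$ members contain $a$. Arrange the $d_{ij}$ in $k$ rows of length $k-1$. The sum of the row products is at most the product of the column sums, which is at most $P$. Now sum over $a$.
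\end{proof}

\subsection{Comparing original and diversified instances}

\begin{proposition}\label{prop:div}
If the collision-free normal form of $\Gamma$ has $k\ge2$ variables, then $S_n(\Gamma)\ge\rho_k(n)W_n(\Gamma)$ for every $n\ge1$.
\end{proposition}

\begin{proof}
Let $C$ be a code of size $W=W_n(\Gamma)$, and write $R=R_k(n)$ and $\rho=\rho_k(n)$. Permuting the letters separately in each coordinate preserves codes. We always have $S_n\ge1$. If no constant symbol occurs, then $S_n\ge n$, because the choice $f(a,\dots,a)=a$ makes all constant words solutions.

\smallskip\noindent\emph{Case 1: no constant symbol occurs, and no equation has the form $f(x_i,\dots,x_i)=x_j$ with $j\ne i$.}
Fix a rigid family $\mathcal R$ of size $R$. Averaging over independent permutations of the letters in each coordinate, we may assume that $|C\cap\mathcal R|\ge WR/n^k$. On a word of $\mathcal R$, an equation with at least two distinct arguments produces a nonconstant argument tuple. By rigidity this tuple identifies the variable in each argument position, and so identifies the equation among those using the same symbol. We may therefore define each symbol on these tuples as $C\cap\mathcal R$ prescribes, and also set $f(a,\dots,a)=a$. This gives $S_n\ge WR/n^k+n\ge\rho W$.

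\smallskip
In the other cases we use the block construction of \cite[Lemma~4.5]{Riis}. If $B_1,\dots,B_k\subseteq A$ satisfy $\sum|B_i|\le n$, then
\begin{equation}\label{eq:blocks}
 S_n\ge|C\cap(B_1\times\dots\times B_k)|.
\end{equation}
Indeed, after relabelling the blocks are disjoint, and an argument tuple again identifies its equation. Write $P=m_1\cdots m_{k-1}$ with $\sum m_i\le n-1$, as in Lemma~\ref{lem:degree}. In both remaining cases $W\le n^{k-1}$.

\smallskip\noindent\emph{Case 2: no constant symbol occurs, but $f(x_i,\dots,x_i)=x_j$ occurs with $j\ne i$.}
If $R+n\le n^2$, then $\rho W\le n\le S_n$. Otherwise $n\ge k\ge3$ and $R\ge2n$. Choose the blocks other than $B_j$ independently and uniformly, with $|B_i|=\lceil m_1/2\rceil$ and the other sizes $m_2,\dots,m_{k-1}$. Let $B_j$ be the image of $B_i$ under the map by which coordinate $i$ determines coordinate $j$ on $C$. The sizes sum to at most $n$. By \eqref{eq:blocks} and Lemma~\ref{lem:degree},
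\[
 S_n\ge\frac{WP}{2n^{k-1}}\ge\frac{kRW}{2n^k}\ge\rho W .
\]

\smallskip\noindent\emph{Case 3: an equation $c=x_j$ occurs.}
If $n<k$, then $R=0$ and $\rho W\le1$. If $n>k$, then $P\ge2$, so $nP\ge nP/k+nP/2\ge R+n$. Take $B_j$ to be the single value of coordinate $j$ on $C$, and take the other blocks at random with sizes $m_1,\dots,m_{k-1}$. Then $S_n\ge WP/n^{k-1}\ge\rho W$.

Finally let $n=k$, so that $R\le1$ and $\rho\le(k+1)/k^k$. If $W\le k^{k-2}$, then $\rho W\le1$. Otherwise $\rho W\le2$ and no other coordinate is constant on $C$. Hence every equation with no argument other than $x_j$ has output $x_j$. A word $a$ with distinct entries and the word $(a_j,\dots,a_j)$ then impose compatible values on the symbols, so $S_n\ge2$.
\end{proof}

\begin{proposition}\label{prop:sharp}
For every $k\ge2$ there is a collision-free normal-form instance $\Gamma_k$, with $k$ variables and binary symbols, such that $W_n(\Gamma_k)=n^k$ and $S_n(\Gamma_k)=R_k(n)+n$ for all $n$.
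\end{proposition}

\begin{proof}
For each ordered pair $(i,j)$ of distinct indices take a symbol $f_{ij}$. Impose $f_{ij}(x_i,x_j)=x_i$, and impose $f_{ij}(x_p,x_q)=x_q$ for every other ordered pair $(p,q)$ of distinct indices. All rules are vacuous, so $W_n=n^k$.

If solutions $a,b$ satisfy $a_i=b_p\ne a_j=b_q$, evaluating $f_{ij}(a_i,a_j)$ shows that $(i,j)=(p,q)$. Taking $a=b$, we see that a nonconstant solution has distinct entries. The nonconstant solutions therefore form a rigid family, and $S_n\le R_k(n)+n$. Proposition~\ref{prop:div} gives equality.
\end{proof}

\section{Labelled games and ordinary digraphs}\label{sec:labels}

\begin{lemma}\label{lem:round}
For a rule system on $V$, a random word $X\in A^V$ with $n\ge2$, and any finite random variable $U$,
\[
 H(X\mid U)-\sum_{I\to j}H(X_j\mid X_I,U)\le\log_nW_n .
\]
\end{lemma}

\begin{proof}
By averaging we may assume that $U$ is constant. For each rule and each possible value of $X_I$, independently choose an output from the conditional law of $X_j$. The words in the support of $X$ that obey all the choices form a code. Its expected size is
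\[
 \sum_{x:\,p(x)>0}\ \prod_{I\to j}p(x_j\mid x_I)
 =\E\,\frac{\prod p(X_j\mid X_I)}{p(X)}
 \ge n^{H(X)-\sum H(X_j\mid X_I)}
\]
by Jensen's inequality.
\end{proof}

\begin{lemma}[Merging two rules]\label{lem:merge}
Suppose that a rule system contains $I_1\to x$ and $I_2\to x$. Add six coordinates $p_i,q_i,r_i$ $(i=1,2)$ and replace these two rules by
\[
 I_1\cup\{q_i\}\to p_i,\qquad I_2\cup\{p_i\}\to q_i,\qquad
 \{p_i,q_i,r_{3-i}\}\to r_i,\qquad \{r_1,r_2\}\to x .
\]
The new system has maximum code size $W_n'=n^3W_n$ for every $n$.
\end{lemma}

\begin{proof}
We may assume $n\ge2$. Take $A=\mathbb Z/n\mathbb Z$ and extend each word of an optimal old code in all $n^3$ ways with $p_1+q_1=p_2+q_2=r_1+r_2=x$. The result is a new code, so $W_n'\ge n^3W_n$.

Conversely, choose a uniform word of an optimal new code, and let $X$ be its old coordinates. Put $d_i=1-H(q_i\mid X)$. By symmetry assume $d_1\le d_2$, and set $U=(q_1,r_2)$. The whole word is determined by $(X,U,q_2)$, so
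\[
 \log_nW_n'\le H(X\mid U)+3-d_2 .
\]
The pair $(U,X_{I_1})$ determines $p_1$, then $r_1$, then $x$. Since $(U,p_1)$ determines $x$ and $(p_1,X_{I_2})$ determines $q_1$, we also have
\[
 H(x\mid X_{I_2},U)\le H(p_1\mid q_1,X_{I_2})
 =H(p_1\mid X_{I_2})-H(q_1\mid X_{I_2})\le d_1 .
\]
All other old rules hold exactly. Lemma~\ref{lem:round} gives $H(X\mid U)-d_1\le\log_nW_n$, and hence $\log_nW_n'\le\log_nW_n+3$.
\end{proof}

\begin{proposition}\label{prop:digraph}
Consider a rule system on $k$ coordinates. Let $m_j$ count its rules $I\to j$ with $j\notin I$, and put $s=\sum_j\max(m_j-1,0)$. There is a loopless digraph $D$ on at most $2k+6s$ vertices with $W_n(D)=n^{3s}W_n$ for every $n\ge1$.
\end{proposition}

\begin{proof}
Delete the vacuous rules, those with $j\in I$. After $s$ applications of Lemma~\ref{lem:merge}, each coordinate is the output of at most one rule. Give each coordinate $x$ with no rule a new partner $x'$ and the rules $\{x\}\to x'$ and $\{x'\}\to x$. This preserves the maximum code size: a code extends by $x'=x$, and deleting $x'$ is injective on codes. The resulting system is a loopless digraph.
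\end{proof}

\section{The sharp sandwich theorem}\label{sec:sandwich}

\begin{theorem}\label{thm:sandwich}
Let $\Gamma$ be a Term Coding instance whose collision-free normal form has $k\ge2$ variables. Let $D$ and $s$ be given by Proposition~\ref{prop:digraph} for its rule system. Then for every $n\ge1$,
\[
 W_n(\Gamma)=n^{-3s}W_n(D)\qquad\text{and}\qquad
 \rho_k(n)\,n^{-3s}W_n(D)\le S_n(\Gamma)\le n^{-3s}W_n(D).
\]
For each $k\ge2$, each of the two bounds is attained, at all $n$ simultaneously, by some instance.
\end{theorem}

\begin{proof}
The identity is Proposition~\ref{prop:digraph}. The lower bound is Proposition~\ref{prop:div}, and $\Gamma_k$ attains it. Every solution set of the normal form is a code, which gives the upper bound. Diversified instances attain it.
\end{proof}

Together with \eqref{eq:rho}, this gives an error term of order $1/\log n$.

\begin{corollary}\label{cor:exponent}
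In the setting of Theorem~\ref{thm:sandwich},
\[
 \log_nS_n(\Gamma)=\gn(D,n)-3s+O_k(1/\log n),\qquad \alpha(\Gamma)=\gn(D)-3s .
\]
\end{corollary}

\section{A case study: the size of the error term}\label{sec:slow}

\begin{theorem}\label{thm:slow}
There are an instance $\Gamma_*$ in $v$ variables and constants $c_1,c_2>0$ such that, for all sufficiently large $n$,
\[
 \frac{c_1}{(\log\log n)^2}\le v-\log_nS_n(\Gamma_*)\le\frac{c_2}{(\log\log n)^2}.
\]
In particular $\alpha(\Gamma_*)=v$. There is also a loopless digraph $D$ with $\gn(D)\in\mathbb Z$ and $\gn(D)-\gn(D,n)=\Theta((\log\log n)^{-2})$.
\end{theorem}

The statement about digraphs follows from the first statement and Corollary~\ref{cor:exponent}.

The instance describes a Boolean ring whose coordinates can be halved in three commuting ways. Halving $L$ times in one direction gives $2^L$ pieces, and a pair of letters can describe any union of pieces. This is impossible once $2^L$ is much larger than $\log n$. Making the argument work for a sparse solution set costs a factor $L^2$.

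\subsection{The instance}

For tuples of terms $P$ and $Q$, the \emph{dependency} $P\Rightarrow Q$ stands for the equations $g_\tau(P)=\tau$, one for each term $\tau$ of $Q$, with fresh decoding symbols $g_\tau$. Bold letters denote pairs indexed by $\{0,1\}$.

The other symbols are binary symbols $\wedge,\vee,\oplus$, a ternary symbol $w$, three pairs $\sigma_{21},\sigma_{32},\sigma_{31}$ of $4$-ary symbols, a pair $\kappa$ of $8$-ary symbols, and the helper symbols of (D6). We call $\sigma_{de}(\bp,\bq)$ an \emph{offset}. We abbreviate $\mu=y\wedge z$, $\nu=y\vee z$ and $w=w(y,z,m)$. Consider the following dependencies.

\begin{enumerate}[label=(D\arabic*),leftmargin=3.2em]
\item For each $de\in\{21,32,31\}$, we have $(\bp,\sigma_{de}(\bp,\bq))\Rightarrow\bq$ and $(\bq,\sigma_{de}(\bp,\bq))\Rightarrow\bp$.

\item Any two of $\sigma_{32}(\bp,\bq)$, $\sigma_{21}(\bq,\br)$, $\sigma_{31}(\bp,\br)$ determine the third.

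\item For $2\times2$ arrays of variables $(p_{jl})$, $(q_{il})$, $(r_{ij})$, any two of the families
\[
 \bigl(\sigma_{21}(p_{\cdot l},q_{\cdot l})\bigr)_l,\qquad
 \bigl(\sigma_{32}(q_{i\cdot},r_{i\cdot})\bigr)_i,\qquad
 \bigl(\sigma_{31}(p_{j\cdot},r_{\cdot j})\bigr)_j
\]
determine the third. A dot marks the index that runs over a pair.

\item Take pairs $\mathbf y,\mathbf y',\mathbf z,\mathbf z',\mathbf m,\mathbf m'$. Put $\mathbf u=\sigma_{21}(\mathbf y,\mathbf y')$, $\mathbf s=\sigma_{21}(\mathbf z,\mathbf z')$ and $\boldsymbol\kappa=\kappa(\mathbf u,\mathbf z',\mathbf m,\mathbf m')$. Form $\mathbf w=w(\mathbf y,\mathbf z,\mathbf m)$ and $\mathbf w'=w(\mathbf y',\mathbf z',\mathbf m')$ componentwise. Then
\[
 (\mathbf y,\mathbf s,\mathbf w,\mathbf w')\Rightarrow\boldsymbol\kappa,\qquad
 (\mathbf y,\mathbf s,\boldsymbol\kappa,\mathbf w')\Rightarrow\mathbf w .
\]

\item We have
\begin{gather*}
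 (y,\mu,\nu)\Rightarrow z,\qquad (z,\mu,\nu)\Rightarrow y,\qquad
 (w,\mu)\Rightarrow m,\qquad (w,m)\Rightarrow\mu,\\
 (y,w,\nu)\Rightarrow z\oplus m,\qquad (y,w,z\oplus m)\Rightarrow\nu .
\end{gather*}

\item Take ten pairs of variables $(y_i,z_i)$. For each column $(P,Q,\ell)$ of the table
\[
\begin{array}{c|ccccccc}
 P&y&y&z&z&\varnothing&\mu&\nu\\
 Q&\mu&\nu&\mu&\nu&(\mu,\nu)&(y,z)&(y,z)\\
 \ell&5&5&5&5&15&12&12
\end{array}
\]
take $\ell$ fresh helper symbols applied to these twenty variables. The helper terms and $(P(y_i,z_i))_{i\le10}$ determine $(Q(y_i,z_i))_{i\le10}$.
\end{enumerate}

Let $v\ge20$ be a sufficiently large absolute constant; the only further requirement arises in Proposition~\ref{prop:array}. The instance $\Gamma_*$ consists of all equations obtained from (D1)--(D6) by substituting distinct variables from $x_1,\dots,x_v$. The symbols are the same in all substitutions. Every solution set is therefore invariant under permutations of the variables.

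\subsection{An interpretation with many solutions}

\begin{proposition}\label{prop:model}
We have $v-\log_nS_n(\Gamma_*)=O((\log\log n)^{-2})$.
\end{proposition}

\begin{proof}
Put $t=\log_2n$ and $J=\lfloor(\log_2t)/6\rfloor$. For $h=0,1,2$, let $\Omega_h$ consist of the quadruples $(\omega_0,\omega_1,\omega_2,\omega_3)$ of binary words of total length $3J+h$ in which $|\omega_0|$ is divisible by $J$ and the other three words are shorter than $J$.

For $d\in\{1,2,3\}$ and $i\in\{0,1\}$, define $\iota_{di}:\Omega_h\to\Omega_{h+1}$ as follows. Put $i$ in front of $\omega_d$. If this word now has length $J$, move it to the front of $\omega_0$ and leave $\omega_d$ empty. For fixed $d$, the map $(i,\omega)\mapsto\iota_{di}\omega$ is a bijection. Indeed, if $\omega_d$ is empty in the image, then $\omega_0$ is nonempty and its first $J$ letters can be moved back.

Call $\omega\in\Omega_0$ \emph{good} if at most one of $\omega_1,\omega_2,\omega_3$ has length $J-1$. For good $\omega$ and $d\ne e$ we have $\iota_{di}\iota_{ej}\omega=\iota_{ej}\iota_{di}\omega$. There are $J^2$ length patterns in $\Omega_0$, each containing $8^J$ points, and between one and three patterns are not good. Replace each $\Omega_h$ by $\lfloor t/(J^28^J)\rfloor$ disjoint copies. Then $|\Omega_0|\le t$, and the number of good points is
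\[
 t_0=t\bigl(1-\Theta(J^{-2})\bigr).
\]

Regard the Boolean ring $B=\mathbb F_2^{\Omega_0}$ as a subset of $A$. Set $\mu=yz$, $\nu=y+z+yz$, $z\oplus m=z+m$ and $w=m+yz$. For $\bp\in B^2$, define $[\bp]_d\in\mathbb F_2^{\Omega_1}$ by $[\bp]_d\circ\iota_{di}=p_i$. Each map $[\,\cdot\,]_d$ is a ring isomorphism. Define the offsets by
\[
 [\sigma_{de}(\bp,\bq)]_e=[\bp]_d+[\bq]_e .
\]
Decoders for (D1), (D2) and (D5) clearly exist. For (D4), let $T$ be the ring automorphism of $B^2$ given by $[T\bp]_1=[\bp]_2$. Put $\boldsymbol\kappa=\mathbf m'+T\mathbf m+\mathbf u\mathbf z'$. Since $\mathbf u=\mathbf y'+T\mathbf y$ and $\mathbf s=\mathbf z'+T\mathbf z$, we have
\[
 \mathbf w'+T\mathbf w=\boldsymbol\kappa+(T\mathbf y)\,\mathbf s ,
\]
which supplies both decoders.

Now restrict the variables to the $2^{t_0}$ elements of $B$ supported on good points. In (D3) there is a single function $\Phi_p$ on $\Omega_2$ satisfying
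\[
 \Phi_p\circ\iota_{2j}\iota_{3l}=\Phi_p\circ\iota_{3l}\iota_{2j}=p_{jl}.
\]
This is because the two bijections $\{0,1\}^2\times\Omega_0\to\Omega_2$ agree over good points, and the $p_{jl}$ vanish elsewhere. Define $\Phi_q$ in the same way from $\iota_{1i},\iota_{3l}$, and $\Phi_r$ from $\iota_{1i},\iota_{2j}$. The three families in (D3) are bijective encodings of $\Phi_p+\Phi_q$, $\Phi_q+\Phi_r$ and $\Phi_p+\Phi_r$. Any two of these determine the third.

For (D6), choose the restricted variables uniformly and independently. For two independent fair bits $y,z$, the conditional entropy of $Q$ given $P$ is $\frac12$, $\frac32$ or $\frac34\log_23$ bits, according as $\ell$ is $5$, $15$ or $12$. It is at most $\ell/10$ in each case. By Chebyshev's inequality, with probability $1-o(1)$ the ten values of $Q$ lie in a list of size at most
\[
 2^{\ell t_0+t^{2/3}}\le n^\ell
\]
determined by the ten values of $P$. Let the helpers give the position in this list. There are only boundedly many substitutions, so $S_n(\Gamma_*)\ge(1-o(1))2^{vt_0}$.
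\end{proof}

\subsection{Two entropy lemmas}

For the rest of the section fix an optimal interpretation, and put
\[
 \eps:=v-\log_nS_n(\Gamma_*).
\]
Let $o=(o_1,\dots,o_v)$ be a uniform solution. A random $r$-tuple of letters is \emph{standard} if it has the law of $(o_1,\dots,o_r)$. Since $o$ is exchangeable, the order of the entries does not matter. The dependencies hold almost surely on distinct coordinates of a standard tuple. All implied constants below are absolute.

For a tuple $X$ of $|X|$ random letters, its \emph{deficiency} given $Y$ is
\[
 \Delta(X\mid Y):=|X|-H(X\mid Y).
\]
If $Y$ determines which letters form $X$, we use the expected length. Deficiency is nonnegative, obeys the chain rule, and does not decrease when $X$ or $Y$ is enlarged. Consequently, if each letter of $X$ lies in at most $r$ of the subtuples $X_i$, then
\begin{equation}\label{eq:shearer}
 \sum_i\Delta(X_i\mid Y)\le r\,\Delta(X\mid Y).
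\end{equation}
Note that $\Delta(o)=\eps$.

The first lemma says that two nearly independent values of $y$ act differently on $z$.

\begin{lemma}\label{lem:nonlinear}
There is an absolute constant $C_0\ge1$ with the following property. Suppose that $(y,z,m)$ and $(\ty,z,m)$ are standard. Put $\tw=w(\ty,z,m)$ and $\eta=\eps+\Delta(y,\ty,z,m)$. Then
\[
 H(z\mid y,\ty,w,\tw)\le0.95+C_0\eta .
\]
\end{lemma}

\begin{proof}
Apply (D6) to ten disjoint pairs of coordinates of $o$. The sum of their entropies exceeds their joint entropy by at most $\eps$, and the same then holds for functions of the separate pairs. Hence $10H(P,Q)-\eps\le10H(P)+\ell$. Thus
\[
 H(Q\mid P)\le(\ell+\eps)/10
\]
for each column of the table and each standard pair. In particular $H(\mu),H(\nu)\ge0.8-O(\eta)$ and $H(\mu,\nu)\le1.5+O(\eta)$. As $I(y,z;\ty)\le\eta$, we obtain
\[
 I(\mu;\nu\mid\ty)\ge0.1-O(\eta).
\]

Put $\tilde\mu=\ty\wedge z$ and $\tilde\nu=\ty\vee z$. Given $\ty$, the pair $(\tilde\mu,\tilde\nu)$ is equivalent to $z$ by (D5). Expanding $I(\mu,\tilde\mu;\nu,\tilde\nu\mid\ty)$ by the chain rule gives
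\begin{equation}\label{eq:four}
 I(\mu;\nu\mid\ty)\le I(\tilde\mu;\tilde\nu\mid\ty)+I(\mu;\nu\mid z,\ty)
 +I(\mu;\tilde\nu\mid\tilde\mu,\ty)+I(\nu;\tilde\mu\mid\tilde\nu,\ty).
\end{equation}
The first term equals $H(\mu\mid y)+H(\nu\mid y)-H(z\mid y)=O(\eta)$. The second is at most $H(\mu\mid z)+H(\nu\mid z)-H(y\mid z,\ty)=O(\eta)$.

Let $E=H(\tw\mid y,\ty,w)$. The third term is at most
\[
 I(y;z\mid\ty)+H(\mu\mid y,\ty,\tilde\mu)
 \le\eta+I(z;w\mid y,\ty)+H(\mu\mid y,\ty,\tilde\mu,w).
\]
Here $I(z;w\mid y,\ty)\le1-H(m\mid y,\ty,z)\le\eta$, because $(y,z,w)$ determines $m$. The last entropy is at most $E$, because $(\tw,\tilde\mu)$ determines $m$ and $(w,m)$ determines $\mu$. The fourth term of \eqref{eq:four} is at most $E+2\eta$ in the same way, using $z\oplus m$ in place of $m$.

It follows that $E\ge0.05-O(\eta)$. Finally, $\tw$ is a function of $(y,\ty,w,z)$, so $H(z\mid y,\ty,w,\tw)\le1-E$.
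\end{proof}

A \emph{network} is a finite set of nodes with a family of subsets called \emph{tests}. Two nodes are adjacent if they lie in a common test. A \emph{realisation} assigns a random letter to each node so that every test is standard. The second lemma separates nodes that have been identified.

\begin{lemma}[Lifting]\label{lem:lift}
Let networks $\Net'$ and $\Net$ share a set $K$ of nodes, and call the other nodes of $\Net'$ \emph{new}. Let $\phi:\Net'\to\Net$ fix $K$, send new nodes outside $K$, and map each test injectively into a test. Suppose that each new node has at most $\Lambda$ neighbours.

For a new node $x$, let $B_x$ consist of the nodes reached from $x$ by a path of new nodes of length at most $\Lambda+1$. Let $K_x$ consist of the nodes of $K$ adjacent to $B_x$. Given a realisation $X$ of $\Net$, there is a realisation $X'$ of $\Net'$, equal to $X$ on $K$, such that:
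\begin{enumerate}[label=\textup{(\roman*)}]
\item each new letter $X'_x$ is a function of $X_{\phi(B_x)}$, $X_{K_x}$ and fresh independent randomness;
\item if $Y$ includes $X$ and any other previously defined random variables, then
\[
 \Delta(X'_{\mathrm{new}}\mid Y)\le C_\Lambda\sum_{x\ \mathrm{new}}\Delta(X_{\phi(B_x)}\mid X_{K_x}),
\]
where $C_\Lambda$ depends only on $\Lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Initially give each node $x$ the value $X_{\phi(x)}$. Properly colour the new nodes with $\Lambda+1$ colours and process them in order of colour. To process $x$, resample its value from its conditional law given the current values of its neighbours. This preserves the joint law of $x$ and its neighbours, so every test remains standard.

Let $e(x)$ be the deficiency of the value at $x$ given those neighbouring values. It is the same before and after resampling. By the chain rule, the left side of (ii) equals $\sum e(x)$.

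Fix $x$. List, in processing order, the nodes $x_1,\dots,x_r=x$ reached from $x$ along paths of decreasing colour. They lie within distance $\Lambda$ of $x$, so $r$ is bounded in terms of $\Lambda$, and all their neighbours lie in $B_x\cup K_x$. This proves (i).

Just before $x_i$ is processed, its value is a coordinate of the tuple
\[
 Y_i=(X_{\phi(B_x)},X'_{x_1},\dots,X'_{x_{i-1}}).
\]
Since $\phi$ is injective on tests, the values of its neighbours are other coordinates of $Y_i$ or coordinates of $X_{K_x}$. Therefore
\[
 e(x_i)\le\Delta(Y_i\mid X_{K_x})=\Delta(X_{\phi(B_x)}\mid X_{K_x})+\sum_{l<i}e(x_l).
\]
Hence $e(x)\le2^{r-1}\Delta(X_{\phi(B_x)}\mid X_{K_x})$, which proves (ii).
\end{proof}

\subsection{A random array}

Let $L\ge1$ and $N=2^L$. A \emph{site} is a triple $x=(a,b,c)$ of binary words, each of length at most $L$, with total length $2L$. Its \emph{position} is $(|a|,|b|,|c|)$. The positions form a triangle of side $L$ in the triangular lattice, and each position contains $N^2$ sites. Every site carries a \emph{data letter} $z_x$.

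For a triple $h$ of total length $2L-1$, let $h^d$ be the pair of triples obtained by appending $0$ and $1$ to its $d$th word. If $d>e$ and both $h^d$ and $h^e$ consist of sites, we record the offset $\sigma_{de}(z_{h^d},z_{h^e})$. Thus each lattice edge carries offsets comprising $N^2$ letters.

A site with $|c|=L$ is a \emph{column site}. It also carries a \emph{mask} $m_x$. For words with $|a|+|b|=L$ there are two \emph{control letters} $y_{a,b}$ and $\ty_{a,b}$. They are shared by the $N$ column sites $(a,b,c)$. At such a site we put
\[
 w_x=w(y_{a,b},z_x,m_x),\qquad \tw_x=w(\ty_{a,b},z_x,m_x).
\]
The \emph{control offsets} of $y$ are
\[
 \sigma_{21}\bigl((y_{a,b0},y_{a,b1}),(y_{a0,b},y_{a1,b})\bigr)\qquad(|a|+|b|=L-1).
\]
They comprise $LN$ letters. Those of $\ty$ are defined likewise.

The network $\Net_3$ has the data letters, masks and controls as nodes. Its tests are of three kinds.
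\begin{itemize}
\item The six data nodes $z_{h^3},z_{h^2},z_{h^1}$, whenever these are all defined. They will be used in (D2).
\item The twelve data nodes $p_{jl}=z_{(a,bj,cl)}$, $q_{il}=z_{(ai,b,cl)}$, $r_{ij}=z_{(ai,bj,c)}$, whenever these are all defined. They will be used in (D3).
\item For $h=(a,b,c)$ with $|c|=L$ and $|a|+|b|=L-1$, the data nodes and masks at $h^2$ and $h^1$, together with the four corresponding controls $y$. There is a second test with $\ty$ in place of $y$. These will be used in (D4).
\end{itemize}
The first two kinds cover the two orientations of small lattice triangles. Data nodes and masks have boundedly many neighbours.

For $|b|=L$, \emph{row} $b$ consists of the sites with middle word $b$. Write $y_b=y_{\varnothing,b}$ and $\ty_b=\ty_{\varnothing,b}$. Let $Z_b$ collect these two letters and all data letters and masks in row $b$.

\begin{proposition}\label{prop:array}
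Let $0<\theta<1$, and let $F\subseteq\{0,1\}^L$ contain each word independently with probability $\theta$. There is a realisation of $\Net_3$, jointly distributed with $F$, such that:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $y$ and $\ty$ have the same control offsets, and $y_{a,\varnothing}=\ty_{a,\varnothing}$ for $a\in F$;
\item $\sum_b\Delta(y_b,\ty_b)\le\theta N+O(LN\eps)$;
\item $\Delta(z,m\mid F,y,\ty)=O(L^2N^2\eps)$, where $z,m,y,\ty$ denote the full collections;
\item $I(F;Z_b)\le C_1$ for every $b$, where $C_1\ge1$ is an absolute constant.
\end{enumerate}
\end{proposition}

\begin{proof}
Properly colour the data nodes outside the column sites with boundedly many colours. Identify nodes of equal colour, and call the resulting nodes \emph{hubs}. This gives a network $\Net_2$, whose tests are the images of the old tests.

Next identify column data nodes that have the same $a$, the same $b$, and the same last letter of $c$. Do the same for masks. This gives $\Net_1$. We call the $O(LN)$ nodes formed in this step \emph{model nodes}, and write $M$ for their letters. Both quotient maps are injective on tests, since the words $c$ of column sites within a test can differ only in their last letter.

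Let $\Net_1^-$ be $\Net_1$ without $\ty$ and the tests containing it. Its nodes other than hubs have boundedly many neighbours, so boundedly many further colours suffice to colour them properly. Choose $v$ at least as large as the total number of colours. This number is independent of $L$ and $n$.

\smallskip\noindent\emph{Step 1: controls and model nodes.}
The colouring maps $\Net_1^-$ to the network consisting of one test on $v$ nodes, which is realised by $o$. Apply Lemma~\ref{lem:lift}, with $K$ the set of hubs. Each summand in (ii) is at most $\eps$, so
\begin{equation}\label{eq:step1}
 \Delta(M,y\mid o)=O(LN\eps).
\end{equation}

\smallskip\noindent\emph{Step 2: the second controls.}
Choose $F$ independently of everything so far. Let $\ty$ be a conditionally independent copy of $y$ given $o$, $M$, $F$, the control offsets, and $(y_{a,\varnothing})_{a\in F}$. The triples $(o,M,y)$ and $(o,M,\ty)$ have the same law. Hence we have a realisation of $\Net_1$, and (a) holds. There are $(L+1)N$ letters in $y$, so \eqref{eq:step1} gives
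\begin{equation}\label{eq:step2}
 H(\ty\mid o,M,F,y)\ge(1-\theta)N-O(LN\eps).
\end{equation}

By (D1), the control offsets and either end layer of $\ty$ determine all of $\ty$. Using the layer $(\ty_b)_b$, we get $H((\ty_b)_b\mid y)=H(\ty\mid y)$. With \eqref{eq:shearer}, \eqref{eq:step1} and \eqref{eq:step2}, this proves (b). Using the layer $(\ty_{a,\varnothing})_a$, we get $H(\ty\mid F,y)\le(1-\theta)N$. Comparison with \eqref{eq:step2} shows that $I(M;\ty\mid o,F,y)=O(LN\eps)$. Therefore
\begin{equation}\label{eq:step2b}
 \Delta(M\mid o,F,y,\ty)=O(LN\eps).
\end{equation}

\smallskip\noindent\emph{Step 3: the columns.}
Apply Lemma~\ref{lem:lift} to $\Net_2\to\Net_1$, with $K$ consisting of the hubs and controls. Each model node belongs to $O(N)$ of the sets $\phi(B_x)$. By \eqref{eq:shearer} and \eqref{eq:step2b}, the column data and masks have deficiency $O(LN^2\eps)$ given all earlier variables.

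\smallskip\noindent\emph{Step 4: the remaining data.}
Apply Lemma~\ref{lem:lift} to $\Net_3\to\Net_2$, with $K$ consisting of all nodes other than hubs. Now $K_x$ contains only column data nodes, and each such node belongs to boundedly many sets $K_x$. Moreover,
\[
 \Delta(X_{\phi(B_x)}\mid X_{K_x})\le\eps+\Delta(X_{K_x}\mid o).
\]
There are $O(L^2N^2)$ new nodes. By \eqref{eq:shearer} and Step~3, their deficiency given all earlier variables is $O(L^2N^2\eps)$. The chain rule gives (c).

\smallskip\noindent\emph{Information about $F$.}
Let $\Xi$ consist of $o,M,y$ and the fresh randomness of Steps 3 and 4. It is independent of $F$. By Lemma~\ref{lem:lift}(i), $Z_b$ is a function of $\Xi$ and of certain letters $\ty_{a',b'}$. Each of these belongs to a column site joined to row $b$ by a path of bounded length through data nodes and masks.

A step of such a path changes each word by at most appending, deleting or replacing its last letter. Thus $b'$ agrees with $b$ in its first $L-O(1)$ letters. Since $|a'|+|b'|=L$, there are only boundedly many such pairs $(a',b')$. Their letters have bounded total entropy, which proves (d).
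\end{proof}

\subsection{Proof of Theorem~\ref{thm:slow}}

By Proposition~\ref{prop:model}, it remains to bound $\eps$ from below. Put $\theta=0.01/C_0$, and fix an integer $r$ with $(1-\theta/2)^r\le0.01$. Let $N=2^L$ be the least power of two with
\begin{equation}\label{eq:N}
 N\ge200\,C_1\theta^{-2}\ln n .
\end{equation}
Then $L=O(\log\log n)$. Take the realisation in Proposition~\ref{prop:array}.

For $|a|=|b|=L$ write $\zeta_{ab}=z_{(a,b,\varnothing)}$. Let $\zeta_b=(\zeta_{ab})_a$. For a set $U$ of words $a$, let $\zeta_U$ and $\zeta_{U,b}$ denote the corresponding restrictions. Define the \emph{view} of row $b$ by
\[
 V_b=\bigl(y_b,\ \ty_b,\ \text{the offsets $\sigma_{31}$ within row }b,\
 (w_{(\varnothing,b,c)},\tw_{(\varnothing,b,c)})_{|c|=L}\bigr).
\]
Both $V_b$ and $\zeta_b$ are functions of $Z_b$. We estimate $\sum_b\Delta(\zeta_b\mid V_b)$ from both sides.

\smallskip\noindent\emph{Step 1: the views reveal a positive fraction of the data.}
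By (D1), the letters $(z_{(\varnothing,b,c)})_c$ and the offsets in row $b$ determine $\zeta_b$. Apply Lemma~\ref{lem:nonlinear} at each site $x=(\varnothing,b,c)$. By (b), (c) and \eqref{eq:shearer}, the parameters $\eta$ at these $N^2$ sites sum to at most $\theta N^2+O(L^2N^2\eps)$. Subadditivity of entropy gives
\begin{equation}\label{eq:lower}
 \sum_b\Delta(\zeta_b\mid V_b)\ge N^2\bigl(0.04-O(L^2\eps)\bigr).
\end{equation}

\smallskip\noindent\emph{Step 2: the views reveal little about the letters indexed by $F$.}
Let $\Sigma$ consist of $F$, $y$, $\ty$, all data offsets, and all $w_x$.

By (D2) and (D3), the offsets on two sides of a small lattice triangle determine those on the third. Take the spanning tree of the lattice consisting of all edges parallel to one side of the large triangle and the edges along a second side. Its offsets determine all the others, by moving along each strip of small triangles. The tree has one edge fewer than there are positions. Hence
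\[
 H(\Sigma\mid F,y,\ty)\le|z|-N^2+|m| .
\]
Also, $(\Sigma,\zeta)$ determines all data by (D1), and then all masks by (D5). With (c), this gives
\begin{equation}\label{eq:zeta}
 \Delta(\zeta\mid\Sigma)=O(L^2N^2\eps).
\end{equation}

We claim that $(\Sigma,\zeta_{F^c})$ determines every $\tw_x$. First consider the sites $x=(a,\varnothing,c)$. If $a\in F$, then $\tw_x=w_x$ by (a). If $a\notin F$, follow the side $|a|=L$ of the large triangle. Its offsets $\sigma_{32}$ join sites with the same word $a$, so (D1) recovers $z_x$ from $(\zeta_{ab})_b$. We then recover $m_x$ by (D5), and hence $\tw_x$.

Now work back along the column sites, decreasing $|a|$. In a test of the third kind, $\Sigma$ determines $\boldsymbol\kappa$ by the first dependency of (D4). The same $\boldsymbol\kappa$ occurs in the test with $\ty$, because the control offsets agree. The second dependency of (D4) therefore recovers the two values of $\tw$ at $h^2$ from those at $h^1$. This proves the claim.

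In particular, $(\Sigma,\zeta_{F^c})$ determines every $V_b$. Put
\[
 e_b=\Delta(\zeta_{F,b}\mid F,V_b,\zeta_{F^c,b}).
\]
Then \eqref{eq:shearer} and \eqref{eq:zeta} give
\begin{equation}\label{eq:eb}
 \sum_be_b\le\Delta(\zeta_F\mid\Sigma,\zeta_{F^c})=O(L^2N^2\eps).
\end{equation}

\smallskip\noindent\emph{Step 3: one row cannot identify $F$.}
Fix $b$, and let $\pi_a=\Pr(a\in F\mid V_b,\zeta_b)$. The indicators of the events $a\in F$ are independent. Their mutual informations with $(V_b,\zeta_b)$ therefore sum to at most $C_1$, by (d). Pinsker's inequality gives
\[
 \sum_a\E(\pi_a-\theta)^2\le\tfrac12C_1\ln n .
\]
By \eqref{eq:N}, the expected number of words with $\pi_a<\theta/2$ is at most $0.01N$.

Let $\bar F=(F_1,\dots,F_r)$ consist of conditionally independent copies of $F$ given $(V_b,\zeta_b)$. Put $U_i=F_i\setminus\bigcup_{l<i}F_l$, and let $U_0$ contain the words in none of the $F_i$. The choice of $r$ gives $\E|U_0|\le0.02N$.

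Apply the chain rule in the order $U_0,U_r,U_{r-1},\dots,U_1$. For $i\ge1$ we have $U_i\subseteq F_i$, and all sets preceding $U_i$ in this order are disjoint from $F_i$. Therefore
\begin{align*}
 \Delta(\zeta_b\mid V_b)\le\Delta(\zeta_b\mid V_b,\bar F)
 &\le\E|U_0|+\sum_{i=1}^r\Delta(\zeta_{F_i,b}\mid\bar F,V_b,\zeta_{F_i^c,b})\\
 &\le0.02N+r\bigl(e_b+H(\bar F)\bigr).
\end{align*}
The last inequality uses that $(F_i,V_b,\zeta_b)$ has the law of $(F,V_b,\zeta_b)$. Since $H(\bar F)\le rN\log_n2=o(N)$, summing over $b$ and using \eqref{eq:eb} yields
\[
 \sum_b\Delta(\zeta_b\mid V_b)\le N^2\bigl(0.02+o(1)+O(L^2\eps)\bigr).
\]
Together with \eqref{eq:lower}, this shows that $L^2\eps$ is bounded below by a positive constant for large $n$. As $L=O(\log\log n)$, the theorem follows. \qed

\section{Conclusion and further directions}

Every instance with at least two normal-form variables is governed, up to a power of $n$ and the sharp factor $\rho_k(n)$, by an ordinary guessing game on the same alphabet. What remains of the error term belongs to the game, and it can have order $(\log\log n)^{-2}$. Three questions are not addressed here.

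\begin{enumerate}[leftmargin=2.2em]
\item \textbf{Possible error terms.} Which functions occur, up to constant factors, as $\alpha(\Gamma)-\log_nS_n(\Gamma)$?
\item \textbf{Undirected graphs.} Can the digraph in Theorem~\ref{thm:sandwich} be replaced by an undirected graph, with another power of $n$?
\item \textbf{Intersection problems.} The rule system of $\Gamma_*$ defines a closure system whose maximum code size is not $\Theta(n^\alpha)$ for any $\alpha$. Does the same happen for the $(k,L)$-systems studied in \cite{KT}?
\end{enumerate}

\end{document}
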